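Claude

*Autonomous unpublished manuscript*

*Mathematics*

# Sums of Strongly Mixing Observations in Banach Lattices of Nontrivial Type and the Accuracy of Kernel Density Estimates in the $L_1$ Metric

**Moment inequalities of Rio's type for strongly mixing sums are proved in every separable Banach space that is $r$-smooth, $1<r\le2$, and $\theta$-Hilbertian. These spaces include $L_p$, $1<p<\infty$, with $r=\min(p,2)$. A separable Banach lattice satisfies the inequality of order $r$ if and only if it has type $r$. The functional central limit theorem holds in such a lattice for all centred stationary sequences satisfying the Doukhan–Massart–Rio condition if and only if it has type 2. As an application, the exact order of the minimax $L_1$ risk is found for Hölder densities supported in a cube, when the mixing coefficients satisfy $\sum k^{\gamma-1}\alpha(k)\le A$, $0<\gamma\le1$. Kernel estimates attain this order.**

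*Strong mixing, Banach lattice, central limit theorem, kernel estimate, sequence with chain dependence*

The random error of a kernel density estimate is the norm of a sum of random elements of a function space. For independent samples its $L_1$ theory was developed by L. Devroye and L. Györfi [1]. Z. Kvatadze and B. Pharjiani [2] bounded this error for conditionally independent and chain-dependent observations. In their bounds the dependence contributes one term for each of the finitely many controlling states. This raises the question of whether the cost of dependence can be bounded without reference to the number of states, that is, to the dimension of the space in which the sum is taken.

On the real line the cost of strong mixing is described by the inequalities of E. Rio [3] and by the central limit theorem of P. Doukhan, P. Massart and E. Rio [4], whose condition cannot in general be weakened. H. Dehling and W. Philipp [5] obtained a covariance inequality in Hilbert space, and F. Merlevède, M. Peligrad and S. Utev [6] carried the theorem of [4] over to that space. For independent elements of a Banach space, J. Hoffmann-Jørgensen and G. Pisier [7] and A. de Acosta [8] showed that the classical limit theorems are governed by the type of the space.

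H. Dehling [9] proved limit theorems in Banach spaces under absolute regularity. He also showed [10] that the approximation by independent variables fails for strong mixing in infinite dimension. J. Dedecker and F. Merlevède [11] and C. Cuny [12] obtained results in smooth spaces in terms of norms of conditional expectations. For a bounded strongly mixing sequence in $L_p$, $p>2$, interpolation bounds the mean of such a norm at lag $k$ by $C\alpha(k)^{2/p}$, so summation over the lags requires $\sum\alpha(k)^{2/p}<\infty$. A. Naor, S. Rao and O. Regev [13] used interpolation for $L_p$-valued functions of Markov chains with a spectral gap. Empirical processes of strongly mixing data are studied in [14].

Below it is shown that in a wide class of spaces the conditions known for the real line suffice. In particular, $\sum\alpha(k)<\infty$ is enough for the central limit theorem for bounded stationary sequences in every $L_p$, $2\le p<\infty$. The result is then applied to kernel estimates. All Banach spaces in which the observations take values are real and separable.

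**Definition 1.** For $\sigma$-fields $\mathcal F,\mathcal G$ put $\alpha(\mathcal F,\mathcal G)=\sup|P(F\cap G)-P(F)P(G)|$, the supremum being over $F\in\mathcal F$, $G\in\mathcal G$. The strong mixing coefficients of a sequence $\{Y_t\}$ are $\alpha(0)=1$ and
$$\alpha(k)=\sup_t\alpha\big(\sigma(Y_s,\ s\le t),\ \sigma(Y_s,\ s\ge t+k)\big),\qquad k\ge1.$$
For $0\le u<1$ let $N(u)$ be the number of $k\ge0$ with $\alpha(k)>u$. Thus $N(u)\ge1$, and $N(u)\le k$ exactly when $\alpha(k)\le u$.

**Definition 2.** Let $1<r\le2$. A Banach space $B$ has type $r$ if $E\|\sum\varepsilon_ix_i\|^r\le C\sum\|x_i\|^r$ for all finite families $x_i\in B$, where the $\varepsilon_i$ are independent random signs. It is $r$-smooth if, for some equivalent norm, the function $\Phi(x)=\|x\|^r$ is differentiable and
$$\|\Phi'(x)-\Phi'(y)\|_{B^*}\le D\|x-y\|^{r-1},\qquad x,y\in B.\tag{1}$$
This holds for every norm whose modulus of smoothness is of power type $r$ [15, Ch. IV].

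**Definition 3** (cf. G. Pisier [16]). Let $0<\theta<1$. The space $B$ is $\theta$-Hilbertian if it is isomorphic, as a real space, to a quotient of a closed subspace of a complex interpolation space $[B_0,H]_\theta$, where $B_0$ is a Banach space and $H$ is a Hilbert space.

For $1<p<\infty$ the spaces $L_p$, the Sobolev spaces $W^{m,p}$ and the Schatten classes $S_p$ are $\min(p,2)$-smooth and $\theta$-Hilbertian for some $\theta$.

Let $Y_1,Y_2,\dots$ be centred random elements of $B$, and $S_j=Y_1+\dots+Y_j$. Let $Q\ge0$ be a nonincreasing right-continuous function on $(0,1)$ such that $P(\|Y_t\|>Q(u))\le u$ for all $t$ and $u$. For a stationary sequence we take the smallest such function, which is the quantile function of $\|Y_1\|$. Put
$$\Gamma_q(n)=\int_0^1\min\{N(u),n\}^{q-1}Q(u)^q\,du,\qquad 1\le n\le\infty .$$

**Theorem 1.** Let $B$ be $r$-smooth, $1<r\le2$, and $\theta$-Hilbertian for some $\theta\in(0,1)$. Then for every $q\ge r$ and every natural $n$
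$$E\max_{j\le n}\|S_j\|^q\le C\Big[\big(n\Gamma_r(n)\big)^{q/r}+n\Gamma_q(n)\Big],\tag{2}$$
where $C$ depends only on $B$, $r$ and $q$. In particular,
$$E\max_{j\le n}\|S_j\|^r\le Cn\,\Gamma_r(n).\tag{3}$$

Stationarity is not assumed, and $\theta$ affects only the constant. For example, if $B=L_p$, $2\le p<\infty$, and $\|Y_t\|_p\le1$, then
$$E\max_{j\le n}\|S_j\|_p^2\le C_p\,n\sum_{k=0}^{n-1}\alpha(k).$$

**Theorem 2.** Let $B$ be as in Theorem 1, and let $\{Y_t\}$ be a centred strictly stationary sequence with
$$\int_0^1N(u)^{r-1}Q(u)^r\,du<\infty.\tag{4}$$
If $r=2$, the polygonal processes with vertices $(j/n,\ S_j/\sqrt n)$ converge in law in $C([0,1];B)$ to a centred, possibly degenerate, Brownian motion. If $r<2$, then $n^{-1/r}\max_{j\le n}\|S_j\|\to0$ in probability.

For $r=2$, (4) is the condition of [4].

**Corollary 1.** For a separable Banach lattice $B$ and $1<r\le2$ the following are equivalent:

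(a) $B$ has type $r$;

(b) inequality (3) holds with one constant for all centred sequences in $B$;

(c) the conclusion of Theorem 2 holds for all centred stationary sequences in $B$ that satisfy (4).

We turn to density estimation. Let $\{X_t\}$ be a stationary sequence in $R^d$ with marginal density $f$. Let $K$ be a bounded function with compact support and integral one. For any function $g$ write $g_a(x)=a^dg(ax)$, and put
$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_{a_n}(x-X_t),\qquad J(a_n)=\int|\hat f_n(x)-f(x)|\,dx .$$

**Definition 4** (see [2]). Let $\{\xi_t,X_t\}$ be stationary, with $\xi_t$ in a measurable space $\Xi$. The sequence $\{X_t\}$ is conditionally independent and controlled by $\{\xi_t\}$ if, given the whole sequence $\{\xi_t\}$, the $X_t$ are independent and the law of $X_t$ depends only on $\xi_t$. It has chain dependence if, in addition, $\{\xi_t\}$ is a finite Markov chain.

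**Corollary 2.** Let $\{X_t\}$ be conditionally independent, with arbitrary $\Xi$. Suppose that the conditional densities $f(\cdot\,|\,b)$, $b\in\Xi$, are jointly measurable and supported in $[0,1]^d$, and that $K\ge0$. Then for $1<r\le2$
$$EJ(a_n)\le\sqrt{\frac{a_n^d}{n}}\int\sqrt{f*(K^2)_{a_n}}\,dx+\|f*K_{a_n}-f\|_1+C_r\,\frac{\Gamma_r(n)^{1/r}}{n^{1-1/r}},\tag{5}$$
where $\Gamma_r(n)$ is formed from the mixing coefficients of $\{\xi_t\}$ and the quantile function of $\|f(\cdot\,|\,\xi_1)-f\|_r$.

The last term of (5) plays the role of the sum over the states in [2]. It involves neither the number of states nor $a_n$. The next theorem does not assume conditional independence.

**Theorem 3.** Let $0<\gamma\le1$ and $A>0$. Suppose that $f$ is supported in $[0,1]^d$ and that the coefficients of $\{X_t\}$ satisfy
$$\sum_{k\ge1}k^{\gamma-1}\alpha(k)\le A.\tag{6}$$
Then for $a_n\ge1$, with $C$ depending only on $K,d,\gamma,A$,
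$$EJ(a_n)\le C\Big(\frac{a_n^d}{n}\Big)^{\gamma/(1+\gamma)}+\|f*K_{a_n}-f\|_1 .\tag{7}$$

Further, let $s>0$, and let $L$ exceed the Hölder norm $\|f_0\|_{C^s(R^d)}$ of some density $f_0$ supported in $[0,1]^d$. Let $\mathcal P$ be the class of all sequences as above with $\|f\|_{C^s(R^d)}\le L$. Then, as $n\to\infty$,
$$\inf_{\tilde f_n}\ \sup_{\mathcal P}\ E\int|\tilde f_n-f|\,dx\ \asymp\ n^{-\frac{\gamma s}{(1+\gamma)s+\gamma d}},\tag{8}$$
where the infimum is over all estimates based on $X_1,\dots,X_n$. This order is attained by $\hat f_n$ with $a_n=n^{\gamma/((1+\gamma)s+\gamma d)}$, provided the moments of $K$ of positive order less than $s$ vanish. The lower bound already holds on the sequences in $\mathcal P$ with chain dependence, the number of states being unrestricted.

**Corollary 3.** In the first part of Theorem 3 let $d=1$, let $K(x)=\frac34(1-x^2)I_{[|x|\le1]}$ be the Bartlett kernel, and let $f$ have an absolutely continuous derivative on $R$. Then
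$$EJ(a_n)\le C\Big(\frac{a_n}{n}\Big)^{\gamma/(1+\gamma)}+\frac{0.1}{a_n^2}\int|f''(x)|\,dx .$$
For $a_n=n^{\gamma/(2+3\gamma)}$ the right side is of order $n^{-2\gamma/(2+3\gamma)}$.

The usual estimate through the integrated variance (see [3, Ch. 1], and [17] for $\beta$-dependent sequences) gives the order $n^{-\gamma s/(2s+d)}$. This agrees with (8) for $\gamma=1$ and is slower for every $\gamma<1$. Under absolute regularity the exponent $\gamma/(1+\gamma)$ appears in the empirical process bounds of N. Deb and D. Mukherjee [18].

The method of proof is as follows. We expand $\Phi(S_n)$ term by term, as in [3, 11], and collect the terms into covariances of distant dyadic blocks. A covariance inequality in $B$ provides only the factor $\alpha^\theta$. However, the tail of a block sum splits into a light part, controlled by the unknown moment itself, and a heavy part, which is the same as on the line. The loss in the exponent turns out to be harmless for both parts. The light part is absorbed into the left side, much as in the dyadic arguments for real $\rho$-mixing sequences [19].

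For random elements $U$ of $B^*$ and $V$ of $B$ write $\operatorname{Cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$. Put
$$h=\frac r{1-\theta},\qquad \psi_z(x)=x^r\min\{1,x/z\}^{h-r},\qquad x\ge0,\ z>0.$$

**Lemma 1.** Let $B$ be $\theta$-Hilbertian. Let $(U,\zeta)$ be $\mathcal F$-measurable and $(V,\eta)$ be $\mathcal G$-measurable, where $U,V$ are strongly measurable, $\|U\|\le\zeta^{r-1}$, $\|V\|\le\eta$, and $\zeta,\eta\ge0$ have finite moments of order $r$. Then for $\alpha=\alpha(\mathcal F,\mathcal G)$ and every $z>0$
$$|\operatorname{Cov}(U,V)|\le C\big[\alpha z^r+E\psi_z(\zeta)+E\psi_z(\eta)\big],$$
where $C$ depends only on $B,r,\theta$.

**Proof.** We first show that for bounded $U$ and $V$
$$|\operatorname{Cov}(U,V)|\le C\alpha^\theta\,\big(E\|U\|^{h/(r-1)}\big)^{(r-1)/h}\big(E\|V\|^h\big)^{1/h}.\tag{9}$$
By approximation we may assume that $\mathcal F$ and $\mathcal G$ are finite. Consider the operator $TV=E(V\,|\,\mathcal F)-EV$ on $\mathcal G$-measurable elements. Its norm from $L_r(B_0)$ to $L_r(B_0)$ is at most 2.

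For elements of a Hilbert space, [5] gives $|\operatorname{Cov}(U,V)|\le c\,\alpha\|U\|_\infty\|V\|_\infty$ with an absolute constant $c$; this is a form of Grothendieck's inequality. Taking $U=TV/\|TV\|$, with $0/0=0$, we see that the norm of $T$ from $L_\infty(H)$ to $L_1(H)$ is at most $c\alpha$.

By complex interpolation [20, Theorems 4.1.2 and 5.1.2], $T$ has norm at most $2^{1-\theta}(c\alpha)^\theta$ from $L_h([B_0,H]_\theta)$ to $L_{h_1}([B_0,H]_\theta)$, where $1/h_1=(1-\theta)/r+\theta$. This bound passes to subspaces. It passes to quotients by lifting the finitely many values of $V$. Since $1-1/h_1=(r-1)/h$, Hölder's inequality gives (9).

Now put $U_0=UI_{[\zeta\le z]}$, $V_0=VI_{[\eta\le z]}$ and $W=E\psi_z(\zeta)+E\psi_z(\eta)$. Both $E\zeta^hI_{[\zeta\le z]}$ and $E\eta^hI_{[\eta\le z]}$ are at most $z^{h-r}W$. By (9),
$$|\operatorname{Cov}(U_0,V_0)|\le C\alpha^\theta(z^{h-r}W)^{r/h}=C(\alpha z^r)^\theta W^{1-\theta}\le C(\alpha z^r+W).$$
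Moreover,
$$|\langle U,V\rangle-\langle U_0,V_0\rangle|\le\max(\zeta,\eta)^r\,I_{[\max(\zeta,\eta)>z]}\le\psi_z(\zeta)+\psi_z(\eta).$$
The same holds when $(V,\eta)$ is replaced by a copy independent of $\mathcal F$. Hence $\operatorname{Cov}(U,V)$ and $\operatorname{Cov}(U_0,V_0)$ differ by at most $2W$. ∎

For an interval $I$ of integers put $S_I=\sum_{t\in I}Y_t$. Let $M(I)$ be the maximum of $\|S_{I'}\|$ over the subintervals $I'$ of $I$, with $M(\varnothing)=0$. Put $R_m(u)=\min\{N(u),m\}Q(u)$.

The next lemma holds in every Banach space. It combines the classical stopping arguments of Ottaviani and Hoffmann-Jørgensen with the truncation used by Rio [3, Ch. 6].

**Lemma 2.** Let $I$ have at most $m$ elements, and let $E\|S_{I'}\|^r\le v$ for all its subintervals $I'$. Let $\psi\ge0$, $\psi(0)=0$, be such that $\psi(x)/x^r$ is nondecreasing and $\psi(x)/x^c$ is nonincreasing for some $c\ge r$. Then
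$$E\psi(M(I))\le C\Big[\psi(v^{1/r})+m\int_0^1Q(u)\frac{\psi(R_m(u))}{R_m(u)}\,du\Big],$$
where $0/0=0$ and $C$ depends only on $r$ and $c$.

**Proof.** For $x>0$ put
$$G(x)=P(M(I)>x),\qquad \rho(x)=\frac mx\int_0^1Q(u)I_{[R_m(u)>x]}\,du .$$
We shall prove that
$$G(10x)\le\frac{2v}{x^r}+3\rho(x),\qquad G(5x)\le G(x)^2+3\rho(x).\tag{10}$$

The set $\{R_m>x\}$ is an interval $(0,u_0)$. If $u_0=1$, then $G(x)\le P(\sum_{t\in I}\|Y_t\|>x)\le\rho(x)$, and (10) follows.

Let $u_0<1$ and $b=Q(u_0)$, where values at zero are understood as right limits. By right continuity, $R_m(u_0)\le x$. Let $\ell$ be the largest integer such that $\ell\le m$ and $\ell b\le x$. Then $\ell\ge\min\{N(u_0),m\}\ge1$. If $\ell<m$, we have $\alpha(\ell)\le u_0$ and $2\ell b>x$, so that
$$\frac m\ell\,\alpha(\ell)\le\frac{2mbu_0}{x}\le2\rho(x).\tag{11}$$

Cut $I$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. The event
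$$\Omega_0=\Big\{\sum_{t\in I}(\|Y_t\|-b)_+>x\Big\}$$
has probability at most $(m/x)\int_0^1(Q-b)_+\,du\le\rho(x)$. Outside $\Omega_0$, the sum of $\|Y_t\|$ over any two blocks is at most $2\ell b+x\le3x$.

Put $I_i^+=I_{i+2}\cup I_{i+3}\cup\cdots$. This set is nonempty for at most $m/\ell$ values of $i$, and for none if $\ell=m$. Suppose that events $F_i$ are determined by the variables indexed by $I_1\cup\dots\cup I_i$, and events $F_i'$ by those indexed by $I_i^+$. Then (11) gives
$$\sum_i|P(F_i\cap F_i')-P(F_i)P(F_i')|\le2\rho(x).\tag{12}$$

First let $F_i$ be the event that the shortest initial segment of $I$ whose sum has norm greater than $5x$ exists and ends in $I_i$. Let $F_i'=\{\|S_{I_i^+}\|\le x\}$. The $F_i$ are disjoint and $P(F_i')\ge1-v/x^r$. On $(F_i\cap F_i')\setminus\Omega_0$ we have $\|S_I\|>5x-3x-x=x$. By (12),
$$P\Big(\bigcup_iF_i\Big)-\frac v{x^r}\le\sum_iP(F_i)P(F_i')\le\frac v{x^r}+3\rho(x).$$
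Since $\{M(I)>10x\}\subset\bigcup_i F_i$, the first inequality in (10) follows.

Next let $F_i$ be the event that $i$ is the first index with $M(I_1\cup\dots\cup I_i)>x$, and let $F_i'=\{M(I_i^+)>x\}$. Then $\sum_iP(F_i)=G(x)$ and $P(F_i')\le G(x)$. On $F_i\setminus(F_i'\cup\Omega_0)$ we have
$$M(I)\le M(I_1\cup\dots\cup I_{i-1})+3x+M(I_i^+)\le5x .$$
Hence (12) gives the second inequality in (10).

The function $\rho$ is nonincreasing. Also, for nonnegative numbers, $y\le\min(1,y_1+y_2)$ implies $y^2\le4y_1^2+2y_2$. Induction in (10) therefore yields, for $\nu=0,1,\dots$,
$$G(10\cdot5^\nu x)\le C_\nu\Big[\min\{1,v/x^r\}^{2^\nu}+\rho(x)\Big].$$
Fix $\nu$ with $r2^\nu>c$. We have $\psi(\lambda x)\le\lambda^c\psi(x)$ for $\lambda\ge1$, and $\psi'(x)\le c\psi(x)/x$ almost everywhere. Consequently
$$E\psi(M(I))\le C\int_0^\infty\frac{\psi(x)}x\Big[\min\{1,v/x^r\}^{2^\nu}+\rho(x)\Big]dx .$$
Splitting the integral at $x=v^{1/r}$ shows that the first term contributes at most $C\psi(v^{1/r})$. For the second term use Fubini's theorem and the bound
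$$\int_0^R\frac{\psi(x)}{x^2}\,dx\le\frac{\psi(R)}{(r-1)R}.$$
∎

**Proof of Theorem 1.** We use the norm for which (1) holds. Only $Y_1,\dots,Y_n$ are involved, so we may put $\alpha(k)=0$ for $k\ge n$. This replaces $N$ by $\min(N,n)$. We may assume that $\Gamma=\Gamma_r(n)$ is finite. Put
$$\mu=\int_0^1Q^r\,du,\qquad w=\max_I\frac{E\|S_I\|^r}{|I|},$$
where the maximum is over the nonempty intervals in $\{1,\dots,n\}$. Then $\mu\le\Gamma$ and $w<\infty$, and we may assume $w>0$. It suffices to prove that
$$w\le C\Gamma,\tag{13}$$
because Lemma 2 with $m=n$, $v=wn$ and $\psi(x)=x^q$ then gives (2).

*Decomposition into dyadic blocks.* Number the elements of an interval attaining the maximum as $0,\dots,l-1$. Put $Z_s=\sum_{0\le t<s}Y_t$, so that $Z_s=0$ for $s\le0$. By (1),
$$wl=E\Phi(Z_l)\le\sum_{t=0}^{l-1}E\langle\Phi'(Z_t),Y_t\rangle+Dl\mu .\tag{14}$$

In the rest of this proof $m$ runs through $1,2,4,\dots$. Put $s_m(t)=m(\lfloor t/m\rfloor-1)$. Then $s_1(t)=t-1$, and $s_m(t)-s_{2m}(t)$ equals $m$ or $2m$. Since $\Phi'(0)=0$,
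$$\Phi'(Z_t)=\big[\Phi'(Z_t)-\Phi'(Z_{t-1})\big]+\sum_m\big[\Phi'(Z_{s_m(t)})-\Phi'(Z_{s_{2m}(t)})\big],$$
and the term with index $m$ vanishes for $t<2m$. By (1) and Hölder's inequality, the first bracket contributes at most $Dl\mu$ to (14).

For fixed $m$, the term with index $m$ is the same element $U$ for all $t$ in a block $I=[im,(i+1)m)\cap[0,l)$. There are at most $l/m$ nonempty blocks with $i\ge2$. Each contributes $E\langle U,S_I\rangle=\operatorname{Cov}(U,S_I)$ to (14). The element $U$ is determined by the variables with indices less than $(i-1)m$. By (1),
$$\|U\|\le D\|S_{I'}\|^{r-1},$$
where $I'$ is an interval of at most $2m$ such indices.

Let $c_m$ be the largest value of $|\operatorname{Cov}(U,S_I)|/m$ over these blocks, and $c_m=0$ if there are none. We obtain
$$w\le2D\mu+\sum_mc_m .\tag{15}$$

*Two estimates of $c_m$.* The inequalities of Hölder and Minkowski give
$$c_m\le Cm^{r-1}\mu .\tag{16}$$
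We claim that also
$$c_m\le Cw\,\alpha(m)^\theta+C\int_0^1N^{r-1}Q^r\min\Big\{\Big(\frac mN\Big)^{r-1},\Big(\frac Nm\Big)^{h-r}\Big\}du .\tag{17}$$

If $\alpha(m)=0$, then $c_m=0$. Otherwise write $\alpha=\alpha(m)$ and take
$$z=\max\big\{mQ(\alpha),\ (wm)^{1/r}\alpha^{-1/h}\big\}.$$
Apply Lemma 1 to $U/D$ and $S_I$, with $\zeta=\|S_{I'}\|$ and $\eta=\|S_I\|$. Then apply Lemma 2 to $I$ and to $I'$, with $2m$ in place of $m$, $v=2wm$, $\psi=\psi_z$ and $c=h$. This gives
$$c_m\le C\Big[\frac{\alpha z^r}m+\frac{\psi_z((2wm)^{1/r})}m+\int_0^1Q\,\frac{\psi_z(R_{2m})}{R_{2m}}\,du\Big].$$
Since $1-r/h=\theta$ and $Q$ is nonincreasing, the first two terms satisfy
$$\frac{\alpha z^r}m\le m^{r-1}\int_0^\alpha Q^r\,du+w\alpha^\theta,\qquad \frac{\psi_z((2wm)^{1/r})}m\le Cw\alpha^\theta .$$

Consider the integrand of the third term. For $u<\alpha$, that is, for $N(u)>m$, it is at most $(2m)^{r-1}Q(u)^r$. For $u\ge\alpha$ we have $N(u)\le m$, $R_{2m}(u)=N(u)Q(u)$ and $z\ge mQ(u)$. There the integrand is at most $N^{r-1}Q^r(N/m)^{h-r}$. This proves (17).

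*Summation.* For every $u$, the sum over dyadic $m$ of the minimum in (17) is bounded by a constant depending only on $r$ and $h$. Hence the integrals in (17) sum to at most $C\Gamma$.

Define $N_0\ge1$ by $N_0^{r-1}=\int_0^1N^{r-1}du$. Since $N(u)>m$ for $u<\alpha(m)$, we have $\alpha(m)\le(N_0/m)^{r-1}$. Since $N$ and $Q$ are both nonincreasing, Chebyshev's integral inequality gives
$$N_0^{r-1}\mu\le\Gamma.\tag{18}$$
Let $\lambda\ge1$. In (15) use (16) for $m\le\lambda N_0$ and (17) for $m>\lambda N_0$. The result is
$$w\le C\lambda^{r-1}\Gamma+C\lambda^{-\theta(r-1)}w,$$
where $C$ depends only on $B,r,\theta$. Choose $\lambda$ so that $C\lambda^{-\theta(r-1)}\le1/2$. As $w$ is finite, (13) follows. ∎

**Proof of Theorem 2.** We may assume that $Y_1$ is not almost surely zero. By (4) and Chebyshev's inequality, as in (18), $\int_0^1N^{r-1}du<\infty$. Equivalently, $\sum_{k\ge1} k^{r-2}\alpha(k)<\infty$.

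Choose finitely valued Borel maps $g_i:B\to B$ such that $g_i(y)\to y$ and $\|g_i(y)\|\le2\|y\|$. Put $Y_t^{(i)}=g_i(Y_t)-Eg_i(Y_t)$. The quantile functions $Q_i$ of $\|Y_1-Y_1^{(i)}\|$ tend to zero pointwise and are bounded by $3Q+2E\|Y_1\|$.

Let $W_n$ and $W_n^{(i)}$ be the polygonal processes of the sums of $Y_t$ and of $Y_t^{(i)}$, normalized by $n^{1/r}$. By (3) and dominated convergence,
$$\sup_nE\sup_{0\le x\le1}\|W_n(x)-W_n^{(i)}(x)\|^r\le C\int_0^1N^{r-1}Q_i^r\,du\to0,\qquad i\to\infty.\tag{19}$$

We use two known results for bounded centred stationary real sequences with $\sum k^{r-2}\alpha(k)<\infty$. If $r<2$, the sums are $o(n^{1/r})$ almost surely [3, Ch. 3]. If $r=2$, the normalized polygonal processes converge in law to a multiple of Brownian motion ([4]; [3, Ch. 4]). Each sequence $\{Y_t^{(i)}\}$ is bounded and lies in a finite-dimensional space. For $r<2$, the first result and (19) complete the proof.

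Let $r=2$ and fix $i$. By the second result the sequence $W_n^{(i)}$ is tight, and every linear functional of a limit process is a multiple of Brownian motion. A limit process has independent increments, because its paths are continuous and $\alpha(k)\to0$. These properties determine its law, so $W_n^{(i)}$ converges in law to a centred Brownian motion $W^{(i)}$.

By (19), the laws of $W_n$ then form a Cauchy sequence in the Prokhorov metric on the Polish space $C([0,1];B)$. Their limit is also the limit of the laws of $W^{(i)}$. It is therefore the law of a centred Gaussian process with stationary independent increments. ∎

**Proof of Corollary 1.** We use the following facts about a lattice of type $r>1$. It has an equivalent norm with modulus of smoothness of power type $r$, and it is $p$-convex and $p/(p-1)$-concave for some $p\in(1,2)$ [21, Section 1.f]. After a renorming, the convexity and concavity constants equal one [21, Proposition 1.d.8]. By Pisier's theorem [16], the complexification of such a lattice has the form $[B_0,H]_\theta$ with $0<\theta<1$. Thus (a) implies (b) and (c) by Theorems 1 and 2.

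For independent identically distributed elements, $N=1$ and $\Gamma_r(n)=E\|Y_1\|^r$. The validity of (c) for these sequences implies type $r$, by [7] for $r=2$ and by [8] for $r<2$.

Finally, assume (b) and let $x_1,\dots,x_n\in B$. Put $Y_t=\varepsilon_tx_{j_t}$, where the signs $\varepsilon_t$ and the uniformly distributed indices $j_t$ are all independent. Then $S_n=\sum_i\eta_ix_i$ with $\eta_i=\sum_t\varepsilon_tI_{[j_t=i]}$. The law of $(\eta_i)$ is invariant under changes of signs, and the common value of $E|\eta_i|$ is at least $(1-1/n)^{n-1}\ge1/e$. By Jensen's inequality and (3),
$$e^{-r}E\Big\|\sum_i\varepsilon_ix_i\Big\|^r\le E\|S_n\|^r\le C\sum_i\|x_i\|^r .$$
This is (a). ∎

**Proof of Corollary 2.** As in [2], we condition on the controlling trajectory $\xi$. Conditional independence gives
$$E\operatorname{Var}\big(\hat f_n(x)\,|\,\xi\big)\le\frac{a_n^d}n\,\big(f*(K^2)_{a_n}\big)(x).$$
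Hence $E\|\hat f_n-E(\hat f_n|\xi)\|_1$ is at most the first term of (5). Put $Y_t=f(\cdot\,|\,\xi_t)-f$. Then
$$E(\hat f_n\,|\,\xi)-f=(f*K_{a_n}-f)+n^{-1}S_n*K_{a_n}.$$
Since $S_n$ is supported in the unit cube, $\|S_n*K_{a_n}\|_1\le\|S_n\|_1\le\|S_n\|_r$. It remains to apply (3) in $L_r$. ∎

**Proof of Theorem 3.** Take $r=1+\gamma$, $B=L_r(R^d)$ and $Y_t=K_{a_n}(\cdot-X_t)-f*K_{a_n}$. Then $\|Y_t\|_r\le2\|K\|_r\,a_n^{d\gamma/(1+\gamma)}$, and
$$\int_0^1N^\gamma du=\sum_{k\ge0}\big((k+1)^\gamma-k^\gamma\big)\alpha(k)\le1+A .$$
For $a_n\ge1$ all $Y_t$ are supported in a fixed bounded set, so $\|S_n\|_1\le C\|S_n\|_r$. Thus (3) gives (7). On $\mathcal P$, Taylor's formula and the moment conditions on $K$ bound the last term of (7) by $Ca_n^{-s}$. For the stated $a_n$ both terms are of order $a_n^{-s}$, which is the right side of (8).

For the lower bound keep this $a_n$, fix a small $\delta\in(0,1/3)$, and put
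$$m=\lceil a_n\rceil,\quad M=m^d,\quad \epsilon=\delta a_n^{-s},\quad T=4a_n^{s/\gamma},\quad \tau=\frac{\epsilon}{(1-\epsilon)T}.$$
Consider the Markov chain on $\{0,1,\dots,M\}$ that moves from $0$ to each $j\ge1$ with probability $\tau/M$, moves from $j\ge1$ to $0$ with probability $1/T$, and otherwise stays in place. Start it from its stationary law $\pi_0=1-\epsilon$, $\pi_j=\epsilon/M$.

Divide $[0,1]^d$ into $M$ cubes $x_j+[0,1/m]^d$. Fix infinitely differentiable densities $\varphi_0,\varphi_1$ with disjoint compact supports in $(0,1)^d$. For $\sigma\in\{0,1\}^M$, let the conditional density of $X_t$ be $f_0$ in state $0$ and $M\varphi_{\sigma_j}(m(x-x_j))$ in state $j\ge1$. This defines a sequence with chain dependence whose marginal density is
$$f^\sigma(x)=(1-\epsilon)f_0(x)+\epsilon\sum_{j=1}^M\varphi_{\sigma_j}(m(x-x_j)).$$
Its Hölder norm is at most $\|f_0\|_{C^s}+C\epsilon m^s$, which does not exceed $L$ for small $\delta$.

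We check (6). Let $\Pi$ be the transition matrix, $e_j$ the unit mass at $j$, and $\bar e$ the uniform law on $\{1,\dots,M\}$. The vectors $e_j-\bar e$, $j\ge1$, and $\bar e-e_0$ are multiplied under the action of $\Pi$ by $1-1/T$ and by $1-1/T-\tau\ge0$ respectively. Also,
$$e_0-\pi=-\epsilon(\bar e-e_0),\qquad e_j-\pi=(e_j-\bar e)+(1-\epsilon)(\bar e-e_0).$$
By the Markov property and conditional independence,
$$\alpha(k)\le\sum_j\pi_j\sup_F|\Pi^k(j,F)-\pi(F)|\le3\epsilon\, e^{-k/T}.$$
Therefore $\sum_{k\ge1} k^{\gamma-1}\alpha(k)\le C\epsilon T^\gamma\le4C\delta$, which is at most $A$ for small $\delta$. So all these sequences belong to $\mathcal P$, with $\delta$ independent of $n$.

We finish with Assouad's argument. Since $a_n^{s+s/\gamma+d}=n$, the probability that a given state $j\ge1$ is visited up to time $n$ is at most
$$\frac\epsilon M+\frac{n\tau}M\le\delta+\frac\delta2<\frac12 .$$
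Suppose that $\sigma$ and $\sigma'$ differ only in the $j$-th coordinate. Then the two samples can be coupled so that they coincide with probability at least $1/2$. The integral of $|f^\sigma-f^{\sigma'}|$ over the $j$-th cube equals $2\epsilon/M$. Hence, for any estimate, the mean errors over this cube under $\sigma$ and under $\sigma'$ add up to at least $\epsilon/M$. Averaging over $\sigma$ and summing over $j$, we find that the maximal risk is at least $\epsilon/2=\delta a_n^{-s}/2$. ∎

Corollary 3 follows from (7) and the bound $\|f*K_a-f\|_1\le\frac1{2a^2}\int x^2K(x)\,dx\int|f''(x)|\,dx$, given by Taylor's formula for symmetric $K\ge0$. For the Bartlett kernel $\int x^2K(x)\,dx=1/5$.

Thus, among separable Banach lattices, the moment inequality and the central limit theorem for strongly mixing observations need the same geometry as for independent observations, and the same mixing conditions as on the line. Two questions are not settled here: whether the $\theta$-Hilbertian assumption can be removed from Theorem 1, and whether the convergence in Theorem 2 for $r<2$ holds almost surely.

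## REFERENCES

1. Devroye L., Györfi L. (1985) Nonparametric density estimation: the $L_1$ view. Wiley, New York.
2. Kvatadze Z., Pharjiani B. (2020) Kernel estimations of the density distribution constructed by dependent observations and the accuracy of their approximation by $L_1$ metric. *Bull. Georg. Natl. Acad. Sci.*, **14**, 1.
3. Rio E. (2017) Asymptotic theory of weakly dependent random processes. Springer, Berlin.
4. Doukhan P., Massart P., Rio E. (1994) The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **30**: 63-82.
5. Dehling H., Philipp W. (1982) Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, **10**: 689-701.
6. Merlevède F., Peligrad M., Utev S. (1997) Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.*, **10**: 681-693.
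7. Hoffmann-Jørgensen J., Pisier G. (1976) The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.*, **4**: 587-599.
8. de Acosta A. (1981) Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.*, **9**: 157-161.
9. Dehling H. (1983) Limit theorems for sums of weakly dependent Banach space valued random variables. *Z. Wahrsch. Verw. Gebiete*, **63**: 393-432.
10. Dehling H. (1983) A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete*, **62**: 39-42.
11. Dedecker J., Merlevède F. (2015) Moment bounds for dependent sequences in smooth Banach spaces. *Stochastic Process. Appl.*, **125**: 3401-3429.
12. Cuny C. (2017) Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.*, **45**: 1578-1611.
13. Naor A., Rao S., Regev O. (2020) Concentration of Markov chains with bounded moments. *Ann. Inst. H. Poincaré Probab. Statist.*, **56**: 2270-2280.
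14. The empirical process of strongly mixing data (2026). Preprint, arXiv:2612.26461.
15. Deville R., Godefroy G., Zizler V. (1993) Smoothness and renormings in Banach spaces. Longman, Harlow.
16. Pisier G. (1979) Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.*, **35**: 264-281.
17. Dedecker J., Merlevède F. (2017) Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Statist.*, **11**: 981-1021.
18. Deb N., Mukherjee D. (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. Preprint, arXiv:2401.08978.
19. Shao Q.-M. (1995) Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.*, **23**: 948-965.
20. Bergh J., Löfström J. (1976) Interpolation spaces: an introduction. Springer, Berlin.
21. Lindenstrauss J., Tzafriri L. (1979) Classical Banach spaces II: function spaces. Springer, Berlin.
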